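# How Often Must the Aggregate Be Evaluated? Tight Regret for Distributed Online Aggregative Optimization in a Dynamic Environment

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tracking algorithms for distributed online aggregative optimization evaluate the aggregation functions and their Jacobians in every round, although these functions never change. This paper asks how many evaluations are needed when the environment moves. For every connected network, the dimension-free minimax dynamic regret is determined up to absolute constants, as a function of the horizon, the evaluation budget, the diameter, the smoothness, the speed of the dynamics and the deviation from the dynamics. The upper bounds come from a gradient method coupled to a moving anchor. The lower bounds hold for all algorithms and use one fixed scalar aggregate. At the speed $T^{-1/2}$ allowed by Yang, Wang, Zhang, Lin and Huang, the budget needed for regret $O(\sqrt T)$ is $\Theta(T^{2/3})$ for randomized algorithms facing an adaptive environment, and $\Theta(T^{3/4})$ for deterministic algorithms.

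**Keywords:** online optimization; aggregative variable; dynamic environment; oracle complexity; minimax regret

**MSC:** 68W15; 68W27; 90C25

## 1. Introduction

In distributed aggregative optimization, the cost of each agent depends on an average of functions held by different agents. The usual way to handle this average is to track it together with the related gradient information. This was done for fixed costs in [2] and for online costs in [3,4].

Another line of work uses a model of how the optimal decision moves. Dynamic mirror descent was introduced in [5] and decentralized in [6]. The optimal centralized regret $\Theta(\sqrt{T(1+C)})$, where $C$ is the total deviation from the model, was obtained in [7]. Yang et al. [1] combined the two settings. Their agents track a time-invariant aggregate $v$, its Jacobian, and matrices $A_t$ with $\|A_t-I\|=O(T^{-1/2})$. They obtain regret $O(\sqrt T)$ with $T$ evaluations per agent.

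In this model the costs change but are seen locally, whereas $v$ is fixed but can be evaluated only by the whole network. It is therefore natural to ask how often $v$ must be evaluated, and how the answer depends on the speed of the environment.

The closest results concern fixed comparators. Changing the decision only $Q$ times gives regret $\Theta(T/\sqrt Q)$ against an adaptive environment [8], so that approach needs $Q=\Omega(T)$. Against an oblivious environment, lazy algorithms give the dimension-dependent bound $O(\sqrt T+nT/Q)$ [9,10]. Additive costs for infrequent updates are known for independent, identically distributed smooth losses [11] and for offline composite problems [12]. The network lower bounds in [13,14] hide the losses of other agents, and do not apply to the regret of [1], which charges each agent its own loss.

This paper makes three contributions.

1. An algorithm is given for every budget $Q$. In the regime of [1], it reduces the number of evaluations from $T$ to $O(T^{2/3})$ and keeps regret $O(\sqrt T)$ in every dimension.
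2. A matching lower bound is proved on every connected graph, with no logarithmic gap. It identifies a term of the regret that appears only when the aggregate and the dynamics are both present.
3. The deterministic minimax regret is also determined. It can be polynomially larger, even though the environment sees every decision before choosing the loss.

Sections 2 and 3 give the preliminaries and the model. Section 4 states the results, Section 5 applies them, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $[T]=\{1,\dots,T\}$. The set $\mathcal X$ is a nonempty closed convex subset of the unit ball of $\mathbb R^n$, and $\Pi$ is the projection onto it. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.2. Graph Theory

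The agents are the nodes of a graph $\mathcal G$ on $[N]$. A connected undirected graph of diameter $D$ has a rooted spanning tree of depth at most $D$. Along this tree, the root can broadcast in $D$ exchanges, and all agents can learn an exact average in $2D$ exchanges.

Every node is at distance at least $D/2$ from one of the two ends of a diameter. Hence there are a node $o$ and a set $\mathcal V'$ with

$$|\mathcal V'|\ge N/2,\qquad \operatorname{dist}(o,i)\ge D/2\quad(i\in\mathcal V').\tag{1}$$

### 2.3. Moreau Envelope

Let $H:\mathbb R^n\to\mathbb R$ be convex and $2$-Lipschitz, and let $\rho>0$. Its Moreau envelope is

$$\widetilde H(x)=\min_{x'}\Big\{H(x')+\frac{\|x-x'\|^2}{2\rho}\Big\}.$$

The following facts are standard [15, Section 6.7]. The minimizer $x'$ is unique and satisfies $\|x-x'\|\le2\rho$. The envelope is convex and $\widetilde H\le H$. Its gradient equals $(x-x')/\rho$ and is $1/\rho$-Lipschitz. If $H$ is affine, then $\widetilde H=H-\rho\|\nabla H\|^2/2$.

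## 3. Problem Formulation

As in [1], agent $i$ holds a fixed differentiable map $\psi_i:\mathbb R^n\to\mathbb R^d$ and receives differentiable costs $f_{i,t}:\mathbb R^n\times\mathbb R^d\to\mathbb R$. Put

$$v(x)=\frac1N\sum_{i=1}^N\psi_i(x),\qquad F_{i,t}(x)=f_{i,t}(x,v(x)).$$

Agent $i$ accesses $\psi_i$ only by *evaluations*. An evaluation at $x\in\mathcal X$ returns $\psi_i(x)$ and its Jacobian. Each agent may make at most $Q$ evaluations in total, where $Q\in[T]$.

Round $t$ proceeds as follows.

1. The agents make any evaluations they wish.
2. Neighbors exchange messages once, with no restriction on size.
3. Agent $i$ chooses $x_{i,t}\in\mathcal X$.
4. The environment, having seen everything so far, reveals $f_{i,t}$ to agent $i$ and a matrix $A_t$ to all agents.

Privately observed matrices are treated in Example 2.

**Assumption 1.** The graph $\mathcal G$ is undirected and connected, with diameter $D\ge0$.

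**Assumption 2.** On $\mathcal X$, each $F_{i,t}$ is convex, $\|\nabla F_{i,t}\|\le1$, and $\nabla F_{i,t}$ is $L$-Lipschitz, where $L\ge1$.

**Assumption 3.** For all $t$, $\|A_t\|\le1$ and $\|A_t-I\|\le\mu$, where $\mu\in[0,2]$ is the *speed* of the environment.

**Distributed Online Aggregative Optimization with an Evaluation Budget:** Given $C\ge0$, let $\mathcal U$ be the set of $u\in\mathcal X^T$ with $\sum_{t<T}\|u_{t+1}-A_tu_t\|\le C$. Minimize the expectation of

$$\operatorname{Reg}(T)=\sup_{u\in\mathcal U}\frac1N\sum_{t=1}^T\sum_{i=1}^N\big[F_{i,t}(x_{i,t})-F_{i,t}(u_t)\big].\tag{2}$$

The algorithm knows $\mathcal G,\mathcal X,T,Q,C,L$ and $\mu$. The minimax regret is

$$\mathcal R=\sup_{n,d,\mathcal X}\ \inf_{\text{algorithms}}\ \sup_{(\psi_i),\,\text{environments}}\mathbb E\operatorname{Reg}(T).$$

The same quantity for deterministic algorithms is denoted by $\mathcal R_{\det}$. Throughout,

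$$P=1+C,\qquad \ell=T/Q,\qquad \tau=D+\ell .$$

**Remark 1.** Apart from the factor $1/N$, the regret in [1] is the sum in (2) with $u_t$ equal to the minimizer of $\sum_iF_{i,t}$. The upper bounds below cover that choice whenever its deviation is at most $C$. The lower bounds concern the whole class $\mathcal U$, as in [7]. Assumption 3 is the Euclidean form of the speed and non-expansiveness conditions in [1, Assumption 4]. The lower Lipschitz bound on the costs in [1, Assumption 2] is not needed.

## 4. Main Result

Let $m=\lceil2\ell\rceil$, and let $B$ be the least multiple of $m$ that is at least $8(D+1)$. Then $\tau\le B\le11\tau$. Put

$$K=\lfloor T/B\rfloor,\qquad t_k=(k-1)B+1,\qquad I_k=\{t_k,\dots,t_{k+1}-1\},\qquad J=I_2\cup\dots\cup I_K.$$

Define $\Phi_t(x)=\Pi(A_tx)$ and $\Phi_{t,s}=\Phi_{t-1}\circ\dots\circ\Phi_s$, where $\Phi_{s,s}$ is the identity.

Fix $x_0\in\mathcal X$. The agents play $x_0$ outside $J$ and start from $q_2=q_3=y_{i,t_2}=x_0$. Given a step size $\eta>0$, the algorithm for $t\in I_k\subseteq J$ is

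$$a_t=\Phi_{t,t_{k-1}}(q_k),\tag{3a}$$

$$x_{i,t}=\frac{By_{i,t}+a_t}{B+1},\tag{3b}$$

$$y_{i,t+1}=\Phi_t\big(\Pi(x_{i,t}-\eta g_{i,t})\big),\qquad g_{i,t}=\nabla F_{i,t}(q_k),\tag{3c}$$

$$p_t=\frac1N\sum_{i=1}^N\Pi(x_{i,t}-\eta Bh_{i,t}),\qquad h_{i,t}=\nabla F_{i,t}(c_t)-g_{i,t},\tag{3d}$$

$$q_{k+2}=\sum_{t\in I_k}w_t\,\Phi_{t_{k+1},t}(p_t).\tag{3e}$$

The check points $c_t$ and weights $w_t$ are chosen in one of two ways.

- **Randomized version.** Set $c_t=a_t$. After block $k$ ends, draw $\pi_k$ uniformly from $I_k$ and set $w_t=\mathbf 1\{t=\pi_k\}$. Put $\delta=0$.
- **Deterministic version.** Set $c_t=a_{t'}$, where $t'\le t$ is the latest round with $t'\equiv1\pmod m$. Set $w_t=1/B$ and $\delta=\mu m$.

Steps (3d) and (3e) are carried out during block $k+1$, and $p_t$ is computed only if $w_t\ne0$ and $k+2\le K$. The remaining values are defined for the analysis only.

**Remark 2.** One evaluation at $q_k$ gives each agent its gradients $g_{i,t}$ for a whole block. The anchor $a_t$ moves with the environment, so it drifts away from $q_k$. Step (3d) corrects the resulting error afterwards. Table 1 compares the outcome with earlier work.

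Several ingredients have precedents. The coupling (3b) resembles elastic averaging [16] and the proximal term of gradient sliding [12]. Alternating between two anchors is the delay reduction of [17]. The sampled correction combines label-efficient sampling [18] with a control variate as in [19], and its analysis uses an auxiliary sequence as in [20].

**Table 1.** Regret and budget for fixed $\mathcal G$, $L$ and $C$.

| Reference | Speed | Budget | Regret |
|---|---|---|---|
| [8] | $0$ | $Q$ switches | $\Theta(T/\sqrt Q)$ |
| [9,10], oblivious | $0$ | $Q$ switches | $O(\sqrt T+nT/Q)$ |
| [1] | $T^{-1/2}$ | $T$ evaluations | $O(\sqrt T)$ |
| This paper, deterministic | $T^{-1/2}$ | $\Theta(T^{3/4})$ evaluations, optimal | $O(\sqrt T)$ |
| This paper, randomized | $T^{-1/2}$ | $\Theta(T^{2/3})$ evaluations, optimal | $O(\sqrt T)$ |

Assumptions 1–3 are in force in all statements below. Define

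$$\epsilon=2\min\{1,L\mu B\},\qquad \phi(r)=\min\{2Lr^2,4r\},\qquad Z_t(x)=\|a_t-x\|^2-\|p_t-x\|^2,$$

$$\Delta=\frac1N\sum_{t\in J}\sum_i\|x_{i,t}-a_t\|^2,\qquad \Lambda(u)=\frac1N\sum_{t\in J}\sum_i\langle\nabla F_{i,t}(c_t),x_{i,t}-u_t\rangle,$$

$$E(u)=\sum_{t\in J}\Big(\frac1B-w_t\Big)Z_t(u_t).$$

**Lemma 1.** Both versions of (3) can be implemented with at most $Q$ evaluations per agent. For $t\in J$,

$$\|h_{i,t}\|\le\epsilon,\qquad\|c_t-a_t\|\le\delta,\qquad\|x_{i,t}-x_{j,t}\|\le2\eta B.$$

**Lemma 2.** In both versions, every $u\in\mathcal U$ satisfies

$$2\eta\Lambda(u)+\Delta/B\le12P+\eta^2T(1+B\epsilon^2)+E(u).$$

**Lemma 3.** In both versions,

$$\mathbb E\sup_{u\in\mathcal U}E(u)\le64P+\frac{\mathbb E\Delta}{2B}+\frac{\eta^2B\epsilon^2T}2.$$

**Lemma 4.** In both versions,

$$\mathbb E\operatorname{Reg}(T)\le4B+\frac{38P}\eta+\eta T(1+B\epsilon^2)+T\phi(\delta)+16\eta BT\cdot\mathbf 1\{8\eta LB>1\}.$$

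The next two lemmas apply to arbitrary algorithms.

**Lemma 5.** Let $b=\lfloor\min\{\tau,T/P\}/100\rfloor$. Then

$$\mathcal R\gtrsim\min\{T,\sqrt{PT}\}+\min\{\sqrt{bPT},LbP\}+\min\{1,L\mu b\}\sqrt{bPT}.$$

**Lemma 6.** If $Q\le T/4$, then $\mathcal R_{\det}\gtrsim T\min\{1,\mu\ell,L\mu^2\ell^2\}$. This holds even if all $f_{i,t}$ and $A_t$ are announced in advance.

These lemmas give the minimax rates.

**Theorem 1.** For every connected graph and all admissible $T,Q,C,L,\mu$,

$$\mathcal R\asymp\Psi:=\min\Big\{T,\ \sqrt{\tau PT},\ \sqrt{PT}+L\tau P+L\mu\tau^{3/2}\sqrt{PT}\Big\}.\tag{4}$$

If $Q\le T/4$, then also

$$\mathcal R_{\det}\asymp\Psi+T\min\{1,\mu\ell,L\mu^2\ell^2\}.\tag{5}$$

The two versions of algorithm (3) attain these rates.

**Remark 3.** The quantity $\tau$ is the typical age of an agent's information about $v$. In that time the environment moves by $\mu\tau$, which hides a gradient component of size $L\mu\tau$. Learning this component with delay $\tau$ costs the last term of (4). Randomization helps because $\pi_k$ is drawn after the losses of block $k$ are fixed.

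**Remark 4.** The lower bounds use a dimension that grows with $T$. They place the aggregate at one node, $\psi_o=Nv$, which is allowed because Assumption 2 constrains only the composite losses. On a fixed graph, the Lipschitz and smoothness constants of $\psi_o$ are still independent of $T$. When $\ell$ dominates $D$, the environment in Lemma 5 reacts to the times of the evaluations.

## 5. Examples

**Example 1 (the evaluation budget).** Fix $\mathcal G$, $L$ and $C$, and let $\mu=\Theta(T^{-\alpha})$ with $\alpha\ge0$. By (4), $\mathcal R=O(\sqrt T)$ exactly when $\ell=O(\sqrt T)$ and $\mu\ell^{3/2}=O(1)$. Equivalently,

$$Q=\Omega\big(\sqrt T+\mu^{2/3}T\big).$$

By (5), a deterministic algorithm with $Q\le T/4$ needs in addition $\mu\ell=O(T^{-1/4})$, and these conditions suffice. This gives Table 2.

**Table 2.** Least budget for regret $O(\sqrt T)$.

| Speed exponent | Randomized | Deterministic |
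|---|---|---|
| $\alpha\ge3/4$ | $\Theta(T^{1/2})$ | $\Theta(T^{1/2})$ |
| $1/4\le\alpha\le3/4$ | $\Theta(T^{1-2\alpha/3})$ | $\Theta(T^{5/4-\alpha})$ |
| $0\le\alpha<1/4$ | $\Theta(T^{1-2\alpha/3})$ | more than $T/4$ |

**Example 2 (the unknown environment of [1]).** Suppose that agent $i$ sees only a matrix $A_{i,t}$, and that $A_t$ is the average of these matrices. By flooding, all agents know $A_t$ at the end of round $t+D$. Run (3) with $A_{t-D}$ in place of $A_t$, using $I$ for $t\le D$.

For $u\in\mathcal U$, the sequence $u'_t=u_{\max\{t-D,1\}}$ deviates from the delayed dynamics by at most $C$. Moreover,

$$\sum_t\|u_t-u'_t\|\le D\sum_{t<T}\|u_{t+1}-u_t\|\le D(\mu T+C).$$

So the upper bounds increase by at most $D(\mu T+C)$. The lower bounds remain valid, by taking $A_{i,t}=A_t$. For fixed $\mathcal G,L,C$ and $\mu=\Theta(T^{-1/2})$, the least budgets are therefore again $\Theta(T^{2/3})$ and $\Theta(T^{3/4})$.

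**Example 3 (the cost of the network).** Fix $L$ and $C$, and let $Q=T$ and $1\le D\le\sqrt T$. Then (4) gives

$$\mathcal R=\Theta\Big(\sqrt T\,\min\{\sqrt D,\ 1+\mu D^{3/2}\}\Big).$$

Without the aggregate, each agent can run the method of [5] alone and obtain $O(\sqrt T)$ at any speed. Without motion, the formula also gives $O(\sqrt T)$. With both, the network starts to matter at speed $D^{-3/2}$, and it costs the full factor $\sqrt D$ from speed $D^{-1}$ onward.

## 6. Conclusions

This paper determines how the speed of a dynamic environment governs the number of aggregate evaluations needed in distributed online optimization. The rates are tight on every connected graph, and they separate randomized from deterministic algorithms. The randomized rate against oblivious environments, the rates in fixed dimension, and adaptation to an unknown $C$ are not settled here.

## Appendix A

**Proof of Lemma 1.** The value and Jacobian of $v$ at $q_2=q_3$ are computed in block 1. For $2\le k\le K-2$, block $k+1$ contains four phases.

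1. In the randomized version, the root draws and broadcasts $\pi_k$.
2. The agents evaluate their maps at the points $c_t$ with $t\in I_k$ and $w_t\ne0$, and average the results.
3. They compute the corresponding $h_{i,t}$ by the chain rule, and average to obtain $p_t$.
4. They compute $q_{k+2}$, evaluate their maps there, and average the results.

These phases take at most $7D+4\le B$ rounds. Thus $q_k$, $v(q_k)$ and the Jacobian at $q_k$ are known to all agents when block $k$ begins, and (3a)–(3c) are local computations.

The randomized version uses at most $2T/B\le Q$ evaluations. The deterministic version uses at most $T/B+T/m\le Q$.

All iterates lie in $\mathcal X$. Each $\Phi_t$ is non-expansive and moves a point of $\mathcal X$ by at most $\mu$. Since $m$ divides $B$, the round $t'$ lies in the same block as $t$. Hence $\|c_t-q_k\|\le2\mu B$ and $\|c_t-a_t\|\le\delta$. Assumption 2 then gives $\|h_{i,t}\|\le\epsilon$.

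Finally, for $t,t+1\in J$,

$$\|x_{i,t+1}-x_{j,t+1}\|\le\frac B{B+1}\big(\|x_{i,t}-x_{j,t}\|+2\eta\big).$$

The decisions agree at time $t_2$, so the last claim follows by induction. ∎

## Appendix B

**Proof of Lemma 2.** Put $u_{T+1}=\Phi_T(u_T)$ and $\theta_t=\|u_{t+1}-\Phi_t(u_t)\|$. Since $\Pi$ is non-expansive, $\sum_t\theta_t\le C$. The squared distance to a point of $\mathcal X$ is $4$-Lipschitz on $\mathcal X$. Therefore, for $x\in\mathcal X$ and $s\le t$,

$$\|\Phi_{t,s}(x)-u_t\|^2\le\|x-u_s\|^2+4\sum_{j=s}^{t-1}\theta_j.\tag{A1}$$

Write $p_{i,t}=\Pi(x_{i,t}-\eta Bh_{i,t})$. By (3c), (A1) and Lemma 1,

$$\|y_{i,t+1}-u_{t+1}\|^2\le\|x_{i,t}-u_t\|^2-2\eta\langle g_{i,t},x_{i,t}-u_t\rangle+\eta^2+4\theta_t,$$

$$\tfrac1B\|p_{i,t}-u_t\|^2\le\tfrac1B\|x_{i,t}-u_t\|^2-2\eta\langle h_{i,t},x_{i,t}-u_t\rangle+\eta^2B\epsilon^2.$$

By (3b), $x_{i,t}$ is the mean of $y_{i,t}$ and $a_t$ with weights $1$ and $1/B$. Hence

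$$\big(1+\tfrac1B\big)\|x_{i,t}-u_t\|^2\le\|y_{i,t}-u_t\|^2+\tfrac1B\|a_t-u_t\|^2-\tfrac1B\|x_{i,t}-a_t\|^2.$$

Add these three inequalities, average over $i$, and sum over $t\in J$. Since $\|p_t-u_t\|^2\le\frac1N\sum_i\|p_{i,t}-u_t\|^2$, this gives

$$2\eta\Lambda(u)+\Delta/B\le4P+\eta^2T(1+B\epsilon^2)+\frac1B\sum_{t\in J}Z_t(u_t).\tag{A2}$$

Let $V_k=\|q_k-u_{t_{k-1}}\|^2$. For $t\in I_k$, apply (A1) from $t_{k-1}$ to $t$, and then from $t$ to $t_{k+1}$:

$$Z_t(u_t)\le V_k-\|\Phi_{t_{k+1},t}(p_t)-u_{t_{k+1}}\|^2+4\sum_{j\in I_{k-1}\cup I_k}\theta_j.$$

By (3e) and convexity,

$$\sum_{t\in I_k}w_tZ_t(u_t)\le V_k-V_{k+2}+4\sum_{j\in I_{k-1}\cup I_k}\theta_j.$$

The sum over $k$ is at most $V_2+V_3+8C\le8P$. Thus the last term of (A2) is at most $8P+E(u)$. ∎

## Appendix C

**Proof of Lemma 3.** In the deterministic version, $E(u)=0$. In the randomized version, let $\mathcal F_k$ be the history up to the end of block $k$, before $\pi_k$ is drawn. For $t\in I_k$, the quantities $a_t$, $p_t$ and $A_t$ are $\mathcal F_k$-measurable. The numbers $\omega_t=1/B-w_t$ satisfy

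$$\mathbb E[\omega_t\mid\mathcal F_k]=0,\qquad\mathbb E[|\omega_t|\mid\mathcal F_k]\le\frac2B,\qquad\sum_{t\in I_k}|\omega_t|\le2.\tag{A3}$$

The function $\omega_tZ_t$ is affine, with gradient $\zeta_t=2\omega_t(p_t-a_t)$. Let $\kappa=1/32$, and define

$$\xi_{t_2}=x_0,\qquad\xi_{t+1}=\Phi_t\big(\Pi(\xi_t+\kappa\zeta_t)\big).$$

Expanding the square and using (A1) gives, for all $u\in\mathcal U$ simultaneously,

$$\sum_{t\in J}\langle\zeta_t,u_t-\xi_t\rangle\le\frac{2P}\kappa+\frac\kappa2\sum_{t\in J}\|\zeta_t\|^2.$$

For $t\in I_k$, the point $\bar\xi_t=\Phi_{t,t_k}(\xi_{t_k})$ is $\mathcal F_k$-measurable. By non-expansiveness, $\|\xi_t-\bar\xi_t\|\le\kappa\sum_{j=t_k}^{t-1}\|\zeta_j\|$. Consequently,

$$\sup_{u\in\mathcal U}E(u)\le\sum_{t\in J}\omega_tZ_t(\bar\xi_t)+64P+\frac1{64}\sum_{k=2}^K\Big(\sum_{t\in I_k}\|\zeta_t\|\Big)^2.$$

The first sum has mean zero by (A3). By the Cauchy–Schwarz inequality and (A3),

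$$\mathbb E\Big(\sum_{t\in I_k}\|\zeta_t\|\Big)^2\le8\,\mathbb E\sum_{t\in I_k}|\omega_t|\,\|p_t-a_t\|^2\le\frac{16}B\sum_{t\in I_k}\mathbb E\|p_t-a_t\|^2.$$

Finally, (3d) gives $\sum_{t\in J}\|p_t-a_t\|^2\le2\Delta+2\eta^2B^2\epsilon^2T$. Substitution proves the claim. ∎

## Appendix D

**Proof of Lemma 4.** Lemmas 2 and 3 imply

$$\mathbb E\sup_{u\in\mathcal U}\Lambda(u)\le\frac{38P}\eta+\eta T(1+B\epsilon^2)-\frac{\mathbb E\Delta}{4\eta B}.\tag{A4}$$

By Assumption 2, $F_{i,t}$ lies above its tangent at $c_t$. At $x\in\mathcal X$, it exceeds this tangent by at most

$$\min\Big\{\frac L2\|x-c_t\|^2,\ 2\|x-c_t\|\Big\}=\phi\Big(\frac{\|x-c_t\|}2\Big)\le\phi(\|x-a_t\|)+\phi(\delta).$$

Hence, for $t\in J$,

$$F_{i,t}(x_{i,t})-F_{i,t}(u_t)\le\langle\nabla F_{i,t}(c_t),x_{i,t}-u_t\rangle+\phi(\|x_{i,t}-a_t\|)+\phi(\delta).$$

If $8\eta LB\le1$, then $\phi(r)\le r^2/(4\eta B)$. In all cases, $\phi(r)\le4r\le r^2/(4\eta B)+16\eta B$. After summation, the quadratic terms cancel against the last term of (A4). Fewer than $2B$ rounds lie outside $J$, and each contributes at most $2$. ∎

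## Appendix E

This appendix constructs the instances for Lemmas 5 and 6. Random hidden directions, local smoothing and a masking function are known tools for offline lower bounds [21–23]. Placing information at one end of a diameter follows [24]. Here the dynamics carry the comparator to the successive regions where the hidden pieces become visible.

From now on, $K$ denotes the number of *stages*. Each stage consists of $b$ *transit rounds* followed by $b$ *test rounds*, and $2bK\le T$.

**The aggregate.** Let $\mathcal X$ be the unit ball, and let $z(x)=(z_1(x),\dots,z_M(x))$ be the first $M$ coordinates of $x$. Let $e_0,\dots,e_K$ be orthonormal vectors whose first $M$ coordinates vanish. Put $s_k(x)=\langle e_k,x\rangle$ and $s(x)=(s_1(x),\dots,s_K(x))$.

Take $0<r\le1/100$, $\chi\in\{0,3/4\}$, numbers $\sigma_k\in\{-1,0,1\}$ and indices $j(k)\in[M]$. Define

$$H_0=\|z\|_\infty+\chi\|s\|+2r,\qquad H_k=s_k+\sigma_kz_{j(k)}\quad(k\in[K]),\qquad H=\max_{0\le k\le K}H_k.$$

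All these functions are convex and $2$-Lipschitz. Set

$$\rho=\frac r{10},\qquad\lambda=\frac{\min\{1,Lr\}}{10},\qquad v=\lambda\widetilde H.$$

With $o$ and $\mathcal V'$ as in (1), let $\psi_o=Nv$ and $\psi_i=0$ for $i\ne o$.

**The losses.** Certain test rounds will be declared *active*. In an active round of stage $k$, every agent in $\mathcal V'$ receives the linear cost $f^k(x,y)=y-\lambda s_k(x)$. All other costs are zero. The composite loss

$$F^k=\lambda(\widetilde H-s_k)$$

is convex. Its gradient has norm at most $3\lambda\le1$ and Lipschitz constant at most $\lambda/\rho\le L$. The cost $f^k$ does not depend on the $\sigma_l$.

**Lemma A1.** Put $\rho_k=\rho(1+\sigma_k^2)/2$.

(i) Deleting any set of pieces $H_k$, $k\ge1$, with $s_k(x)\le r+\chi\|s(x)\|$ changes neither $v(x)$ nor $\nabla v(x)$.

(ii) For every $x$, $F^k(x)\ge\lambda(\sigma_kz_{j(k)}(x)-\rho_k)$.

(iii) Equality holds in (ii) if $\|z(x)\|_\infty\le r$, $s_k(x)=20r$, and $s_l(x)=0$ for all other $l\in[K]$.

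**Proof.** Suppose that a piece is at least $r$ below a retained piece at $x$. Their difference is $4$-Lipschitz and $8\rho<r$, so it stays below on the ball of radius $2\rho$ about $x$. By Section 2.3, deleting such pieces changes neither the envelope nor its gradient at $x$.

In (i), the deleted pieces satisfy $H_k(x)\le H_0(x)-r$. Claim (ii) follows by taking envelopes in $H\ge H_k$. In (iii), $H_k(x)\ge19r$ and every other piece is at most $18r$, so all other pieces can be deleted. ∎

**The rotating environment.** Suppose that $r\le\mu b/100$ and $Mr^2\le1/2$. The vectors

$$\bar u_k=\tfrac12e_0+20re_k\qquad(k\in[K])$$

have equal norms. Each makes an angle of at most $40r$ with $e_0$, so consecutive vectors make an angle of at most $80r$.

In each transit round of stage $k\ge2$, let $A_t$ rotate the plane of $\bar u_{k-1}$ and $\bar u_k$ toward $\bar u_k$ by $1/b$ of that angle, and fix its orthogonal complement. In all other rounds, let $A_t=I$. Then $\|A_t\|=1$ and $\|A_t-I\|\le80r/b\le\mu$.

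These rotations fix the first $M$ coordinates. Thus, for any $z^*\in[-r,r]^M$, the trajectory starting at $\bar u_1+(z^*,0)$ equals $\bar u_k+(z^*,0)$ in the test rounds of stage $k$. It lies in $\mathcal X$, has zero deviation, and satisfies Lemma A1(iii) in those rounds.

## Appendix F

**Proof of Lemma 5.** It suffices to prove each of the three terms separately, using random instances. Put $S=1+\lfloor C/2\rfloor$, so that $P/3\le S\le P$. A comparator may switch between exact trajectories $S-1$ times, since each switch costs at most $2$.

**Step 1: the classical term.** Take $\mathcal X=[-1,1]$, $v=0$ and $A_t=1$. Give all agents the loss $\sigma_tx$, with independent uniform signs $\sigma_t$. Every algorithm has expected loss zero. Divide the horizon into $\min\{S,T\}$ nearly equal intervals, and choose the best constant comparator on each. Khintchine's inequality gives expected regret $\gtrsim\min\{T,\sqrt{PT}\}$, as in [7].

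The other two terms vanish if $b=0$, so assume that $b\ge1$.

**Step 2: active rounds.** Use Appendix E with $\chi=0$ and

$$K_0=\Big\lfloor\frac T{2bS}\Big\rfloor,\qquad K=SK_0.$$

Since $bS\le T/100$, we have $K_0\asymp T/(bP)$ and $T/4\le bK\le T/2$. Divide the stages into $S$ consecutive *segments* of $K_0$ stages each.

Let the $\sigma_k$ be independent uniform signs. Fix $e_0$, and let $e_1,\dots,e_K$ be an independent, uniformly random orthonormal family in the remaining $n-M-1$ dimensions. Active rounds are defined as follows.

- If $D\ge50b$, all test rounds are active.
- If $D<50b$, a test round is active exactly when $o$ has made no evaluation in the current stage, up to and including that round.

In the second case, $\ell=\tau-D>50b$, so $Q<T/(50b)<K/2$. Let $n_k$ be the number of active rounds in stage $k$. In both cases,

$$0\le n_k\le b,\qquad n_k=b\ \text{ for at least }K/2\text{ stages}.\tag{A5}$$

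**Step 3: future pieces stay hidden.** Consider a modified game in which evaluations by $o$ during stage $k$ are answered using $\max_{0\le l\le k}H_l$ in place of $H$. Losses are still measured by the true functions $F^k$. On histories that cannot occur in the true game, extend the algorithm arbitrarily, respecting feasibility and the budget.

In the modified game, condition on the algorithm's coins, the signs, and $e_1,\dots,e_k$. This determines all evaluation points of stage $k$. For such a point $x$ and any $l>k$, the conditional mean of $s_l(x)^2$ is at most $1/(n-M-1-K)$. By Markov's inequality and a union bound, the probability that $s_l(x)>r$ for some such pair, in any stage, is at most

$$\frac{QK}{r^2(n-M-1-K)}.$$

Outside this event, Lemma A1(i) and induction on the evaluations show that the two games coincide. Since $|\operatorname{Reg}(T)|\le2T$, the difference between their expected regrets tends to zero as $n\to\infty$, uniformly over algorithms. It therefore suffices to study the modified game.

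Let $\mathcal H_{k-1}$ be generated by the coins, all the $e_l$, and $\sigma_1,\dots,\sigma_{k-1}$. The sign $\sigma_k$ can first enter through an answer to $o$ in stage $k$. If $D\ge50b$, such an answer cannot reach $\mathcal V'$ within the $2b$ rounds of that stage. If $D<50b$, the first evaluation ends the activity of the stage, and its time does not depend on $\sigma_k$.

Thus the set of active rounds of stage $k$, and the decisions of $\mathcal V'$ in these rounds, are $\mathcal H_{k-1}$-measurable. By Lemma A1(ii), every agent in $\mathcal V'$ has expected total loss at least

$$-\lambda\rho\,\mathbb E\sum_kn_k.\tag{A6}$$

**Step 4: the second term.** Take $A_t=I$, $M=K_0$ and $r=r_0:=1/(100\sqrt{K_0})$. Let $j(k)$ be the position of stage $k$ in its segment.

On each segment, use the constant comparator $u$ with $s_k(u)=20r$ and $z_{j(k)}(u)=-\sigma_kr$ for all stages $k$ of that segment, and with no other components. Then $\|u\|^2=401r^2K_0\le1$ and $H(u)=19r$. Since $\widetilde H\le H$, these stages satisfy $F^k(u)\le-\lambda r$. By (1), (A5) and (A6),

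$$\mathcal R\gtrsim\lambda(r-\rho)bK\asymp\min\{1,Lr_0\}\sqrt{bPT}\asymp\min\{\sqrt{bPT},LbP\}.\tag{A7}$$

**Step 5: the third term.** Let $r=\min\{1,\mu b\}/100$. Since $L\ge1$, we have $\min\{1,Lr\}\asymp\min\{1,L\mu b\}$. If $r\le r_0$, the third term follows from (A7).

Otherwise, put $M=\lceil(100r)^{-2}\rceil$. Then $M\le K_0$ and $10^{-4}\le Mr^2\le1/2$. Use the rotating environment, and let $j(k)$ run cyclically through $[M]$ in each segment.

Call a set of all stages with the same segment and the same $j(k)$ a *group*. Each group $\Gamma$ has at most $2K_0/M$ stages. Define

$$W_\Gamma=\sum_{k\in\Gamma}\sigma_kn_k.$$

On each segment, use the trajectory of Appendix E whose coordinate for the group $\Gamma$ is $-r\operatorname{sign}W_\Gamma$. By Lemma A1(iii), the total loss of this comparator is exactly

$$-\lambda r\sum_\Gamma|W_\Gamma|-\lambda\rho\sum_kn_k.$$

By (1) and (A6), the expected regret is at least $\frac12\lambda r\sum_\Gamma\mathbb E|W_\Gamma|$.

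Since $n_k$ is $\mathcal H_{k-1}$-measurable, (A5) gives

$$\sum_\Gamma\mathbb EW_\Gamma^2=\mathbb E\sum_kn_k^2\ge b^2K/2.$$

If $W$ is the sum of the first $j$ terms of a group and $k$ is its next stage, then

$$\mathbb E(W+\sigma_kn_k)^4=\mathbb EW^4+6\,\mathbb E(W^2n_k^2)+\mathbb En_k^4\le\mathbb EW^4+(6j+1)b^4.$$

Hence $\mathbb EW_\Gamma^4\le3b^4|\Gamma|^2$, and so $\sum_\Gamma\mathbb EW_\Gamma^4\le6b^4KK_0/M$. Hölder's inequality now yields

$$\sum_\Gamma\mathbb E|W_\Gamma|\ge\frac{\big(\sum_\Gamma\mathbb EW_\Gamma^2\big)^{3/2}}{\big(\sum_\Gamma\mathbb EW_\Gamma^4\big)^{1/2}}\ge bK\sqrt{\frac M{48K_0}}.$$

Since $r\sqrt M\ge1/100$, it follows that

$$\mathcal R\gtrsim\frac{\lambda T}{\sqrt{K_0}}\asymp\min\{1,L\mu b\}\sqrt{bPT}.\qquad∎$$

## Appendix G

**Proof of Lemma 6.** The claim is trivial if $\mu=0$. Otherwise, use the rotating environment with fixed vectors $e_k$, all test rounds active, and

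$$b=\lfloor\ell/4\rfloor,\qquad K=2Q,\qquad M=1,\qquad\chi=3/4,\qquad r=\min\{1,\mu b\}/100.$$

Then $b\ge\ell/8$ and $2bK\le T$.

Run the algorithm with all $\sigma_k=0$. Say that an evaluation by $o$ at $x$ *touches* $k$ if $s_k(x)>r+\frac34\|s(x)\|$. Since $2(3/4)^2>1$, an evaluation touches at most one index. So the set $U$ of untouched indices has at least $Q$ elements.

Choose $\sigma\in\{-1,1\}$ so that the sum of $\sigma z_1(x_{i,t})$, over $i\in\mathcal V'$ and the test rounds of the stages in $U$, is nonnegative. Change $\sigma_k$ to $\sigma$ for every $k\in U$. By Lemma A1(i), no answer changes. The costs and matrices do not change either, so the algorithm makes the same decisions.

Take the comparator trajectory with $z^*=-\sigma r$. By Lemma A1(ii) and (iii), in a test round of stage $k$,

$$F^k(x_{i,t})-F^k(u_t)\ge\lambda\sigma_k\big(z_1(x_{i,t})+\sigma r\big).$$

Summing gives

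$$\operatorname{Reg}(T)\ge\tfrac12\lambda rb|U|\ge\frac{\lambda rT}{16}\asymp T\min\{1,\mu\ell,L\mu^2\ell^2\}.\qquad∎$$

## Appendix H

**Proof of Theorem 1.** Every algorithm has regret at most $2T$. In Lemma 4, the choice

$$\eta=\min\Big\{\frac1{8LB},\ \sqrt{\frac P{T(1+B\epsilon^2)}}\Big\}$$

gives

$$\mathbb E\operatorname{Reg}(T)\lesssim\sqrt{PT}+LBP+L\mu B^{3/2}\sqrt{PT}+T\phi(\delta).$$

The choice $\eta=\sqrt{P/(BT)}$ gives $\mathbb E\operatorname{Reg}(T)\lesssim\sqrt{BPT}+T\phi(\delta)$ when $B\le T$. When $B>T$, this estimate follows from the bound $2T$.

Now $B\asymp\tau$. In the randomized version $\phi(\delta)=0$, and in the deterministic version $\phi(\delta)\lesssim\min\{\mu\ell,L\mu^2\ell^2\}$. Choosing the better step size proves both upper bounds.

For the lower bound in (4), apply Lemma 5 in three cases.

- If $b=0$, then $\tau<100$ or $T<100P$. Hence $\Psi\le10\min\{T,\sqrt{PT}\}$, and the first term suffices.
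- If $b\ge1$ and $\tau>T/P$, then $bP\asymp T$. The second term is $\gtrsim T\ge\Psi$.
- If $b\ge1$ and $\tau\le T/P$, then $b\asymp\tau$ and $P\le T$. The three terms together are $\gtrsim\min\{\sqrt{\tau PT},\ \sqrt{PT}+L\tau P+L\mu\tau^{3/2}\sqrt{PT}\}\ge\Psi$.

The lower bound in (5) follows from $\mathcal R_{\det}\ge\mathcal R$ and Lemma 6. ∎
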